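# A short convergence proof for an interior-point method for mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the global convergence of the interior-point method of Liu and Sun for mathematical programs with equilibrium constraints (MPEC). The setting is theirs: convex and regular lower-level constraints, bounded iterates, uniformly bounded and uniformly positive definite Hessian approximations, and exact or suitably accurate auxiliary steps. The primal steplength is chosen before, and independently of, the dual one. With zero tolerance, an infinite inner loop has a singular or infeasible stationary limit point. If all inner loops end, every limit point is weakly stationary or singular, and it is strongly stationary when the penalty parameter is bounded. Examples show that two of the original assertions need amending: the singular alternative cannot be omitted, and the KKT conclusion for the inner loop requires independent equality-constraint gradients at the limit point.

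**Key words.** Global convergence, interior-point methods, equilibrium constraints, penalty parameter, stationary point

## 1. Introduction

Let $f$, $c$ and $F$ be twice continuously differentiable maps from $\Re^{n+m}$ to $\Re$, $\Re^p$ and $\Re^m$, and let $g:\Re^{n+m}\to\Re^\ell$ be three times continuously differentiable. We study the MPEC

$$\min\ f(x,y)\quad\text{s.t.}\quad c(x,y)\le0,\quad y\in\mathcal S(x).\tag{1}$$

Here $y\in\mathcal S(x)$ means that $g(x,y)\le0$ and that $F(x,y)^\top(y'-y)\ge0$ whenever $g(x,y')\le0$. See [10] for background.

A common approach to (1) is to relax its complementarity conditions, as in Scholtes [13]. Interior-point methods based on relaxation or penalization were developed in [4, 7, 11], and the effect of solving relaxed problems inexactly was studied in [3]. The method of Liu and Sun [7] ties the relaxation parameter to the barrier parameter. Its analysis needs neither strict complementarity nor the linear independence constraint qualification for MPEC (MPEC-LICQ).

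That analysis passes through five lemmas and imports several estimates from [6, 8]. It inverts the primal-dual matrix, bounds the search directions and multipliers, and compares the auxiliary step with both a Cauchy step and a Newton step. Liu and Dai [5] use related arguments for a different method.

We prove the three convergence theorems of [7], amended as described below, without using any of those lemmas. The proof rests on three observations.

1. The search direction minimizes a quadratic. When the penalty parameter increases, evaluating that quadratic at two other vectors gives the singular and the infeasible conclusions on the same subsequence.
2. When the penalty parameter is bounded, the search directions tend to zero without any rank condition or any bound on the multipliers. Rank is needed only at the limit point.
3. One estimate on the multipliers handles the outer loop, whether or not they are bounded.

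Several ingredients are known. Lemma 1 is the argument of Byrd, Gilbert and Nocedal [1], also used in [5, 6]. The inequality in Lemma 2 is of Cauchy type, as in [9] and [5, Lemma 3.1]. One of the two comparisons in item 1 occurs in [7]. Proposition 1 adapts an observation of Scheel and Scholtes [12], and normalizing unbounded multipliers is a standard device. The contribution is the shorter route.

Two assertions of [7] are false as printed. Theorem 1(A) there assumes full rank of the equality-constraint gradients only at the iterates, but needs it at the limit point. Theorem 3(B2) there omits the case of a singular limit point. We prove the corrected statements and give counterexamples to the printed ones. A third example explains our reading of the steplength rule.

Section 2 recalls the stationarity concepts. Sections 3 and 4 treat the inner and outer loops. Section 5 contains the examples, on which the proofs do not depend.

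Norms are Euclidean, $e$ is the vector of ones, $\circ$ is the componentwise product, and $a_+=\max\{a,0\}$. Gradients are stored as columns. We write $Z=\operatorname{diag}(z)$, $U=\operatorname{diag}(u)$ and $\sigma_{\min}(C)=\min_{\|a\|=1}\|Ca\|$. A star denotes evaluation at a limit point.

## 2. Stationary points of MPEC

Let $\mathcal F$ be the feasible set of (1). The following assumption from [7] is in force throughout.

**Assumption 1.**

(1) At each $(x,y)\in\mathcal F$, the vectors $\nabla_yg_j(x,y)$ with $g_j(x,y)=0$ are linearly independent.

(2) Each $g_j(x,\cdot)$ is convex whenever $c(x,y)\le0$ for some $y$.

Put $s=(x,y,\lambda)$ with $\lambda\in\Re^\ell$, and define

$$H(s)=F+\nabla_yg\,\lambda,\qquad \tilde G(s)=(c,\ g,\ -\lambda),\qquad G_\theta(s)=(\tilde G(s),\ -\lambda\circ g-\theta e).$$

Gradients are taken with respect to $s$ unless indicated otherwise. By the KKT characterization of variational inequalities [2, Section 1.3], $(x,y)\in\mathcal F$ if and only if there is a $\lambda$, necessarily unique, with

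$$G_0(s)\le0,\qquad H(s)=0.\tag{2}$$

As in the stopping tests of [7], feasibility refers to the triple $s$: it means (2), and its violation is $V(s)=\|((G_0)_+,H)\|$. The components $g_j$ and $-\lambda_j$ of $\tilde G$ are called *partners*, and $i'$ denotes the partner of the index $i$.

**Definition 1.**

(1) A feasible $s$ is **weakly stationary** if there is $(a,v)$ such that $a_i\ge0$ for the components of $c$ and

$$\nabla f+\nabla\tilde G\,a+\nabla H\,v=0,\qquad a_i=0\ \text{ whenever }\tilde G_i<0.\tag{3}$$

It is **strongly stationary** if one can also take $a_i\ge0$ whenever $\tilde G_i=\tilde G_{i'}=0$.

(2) A feasible $s$ is **singular stationary** if the MPEC-LICQ fails, that is, if the gradients of the components of $H$ and of the vanishing components of $\tilde G$ are linearly dependent.

(3) An infeasible $s$ is **infeasible stationary** if, for some $\theta>0$,

$$\nabla G_\theta\,(G_\theta)_++\nabla H\,H=0.\tag{4}$$

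(4) A feasible $s$ is **B-stationary** if $\nabla_{(x,y)}f^\top d\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $(x,y)$.

The $\lambda$-block of (3) says that the multiplier of $-\lambda_j$ equals $v^\top\nabla_yg_j$. Thus part (1) agrees with [7, Definition 2].

**Proposition 1.** *Under Assumption 1, a strongly stationary point $s^*$ is B-stationary.*

*Proof.* Let $s$ be feasible with $\Delta=\|(x,y)-(x^*,y^*)\|$ small. Then $\lambda-\lambda^*$ is supported on the indices with $g_j(x^*,y^*)=0$, and

$$\nabla_yg(x,y)(\lambda-\lambda^*)=-H(x,y,\lambda^*)=O(\Delta).$$

Assumption 1(1) gives $\|s-s^*\|=O(\Delta)$. If $a_i<0$, then $\tilde G_{i'}(s^*)<0$, so complementarity forces $\tilde G_i(s)=0$. Hence $L=f+a^\top\tilde G+v^\top H$ satisfies $L(s)\le f(s)$. Since $L(s^*)=f(s^*)$ and $\nabla L(s^*)=0$, we obtain $f(s)-f(s^*)\ge o(\Delta)$. ∎

## 3. The barrier problem for fixed parameters

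Fix $\mu,\theta>0$, and write $G=G_\theta$, $q=p+3\ell$ and $w=(s,z)$. The inner loop addresses

$$\min\ b(w):=f(s)-\mu\sum_{i=1}^q\ln z_i\quad\text{s.t.}\quad h(w):=(G(s)+z,\ H(s))=0,\tag{5}$$

with the merit function $\phi(w;\rho)=b(w)+\rho\|h(w)\|$.

### 3.1. The algorithm for problem (5)

We scale the slack steps, so that a direction $d=(d_s,d_z)$ moves $w^k$ to $w^k+(d_s,Z_kd_z)$. The scaled gradients of $b$ and $h$ are

$$r=\begin{pmatrix}\nabla f\\-\mu e\end{pmatrix},\qquad C=\begin{pmatrix}\nabla G&\nabla H\\ Z&0\end{pmatrix}.$$

Given a symmetric positive definite Hessian approximation $B_k$, put $M_k=\operatorname{diag}(B_k,Z_kU_k)$ and

$$\psi_k(d)=\tfrac12d^\top M_kd+\rho_k\|h^k+C_k^\top d\|,\qquad Q_k(d)=(r^k)^\top d+\tfrac12d^\top M_kd.$$

**Algorithm 1** ([7]). Choose $s^0$, $z^0>0$, $u^0>0$, $\rho_0>0$, $\xi\in(0,1)$, $\sigma_0\in(0,\frac12)$ and $0<\beta_1<1<\beta_2$. For $k=0,1,\dots$ perform the following steps.

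*Step 1.* Compute an exact or approximate minimizer $\hat d^k$ of $\psi_k$. Let $d^k$ minimize $Q_k(d)$ subject to $C_k^\top d=C_k^\top\hat d^k$, with multipliers $(\bar u^k,\bar v^k)$:

$$r^k+M_kd^k+C_k(\bar u^k,\bar v^k)=0.\tag{6}$$

*Step 2.* Put $\delta_k=\|h^k\|-\|h^k+C_k^\top d^k\|$. If $Q_k(d^k)\le\rho_k\delta_k$, set $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}>\rho_k$ with $Q_k(d^k)\le\rho_{k+1}\delta_k$. In either case,

$$\pi_k:=(r^k)^\top d^k-\rho_{k+1}\delta_k\le-\tfrac12(d^k)^\top M_kd^k.\tag{7}$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in(0,1]$ such that $\alpha d_z^k\ge(\xi-1)e$ and

$$\phi\big(w^k+\alpha(d_s^k,Z_kd_z^k);\rho_{k+1}\big)\le\phi(w^k;\rho_{k+1})+\sigma_0\alpha\pi_k.\tag{8}$$

Set $s^{k+1}=s^k+\alpha_kd_s^k$ and $z^{k+1}=\max\{z^k+\alpha_kZ_kd_z^k,\,-G(s^{k+1})\}$.

*Step 4.* Set $v^{k+1}=\bar v^k$ and $u^{k+1}=u^k+\gamma_k(\bar u^k-u^k)$, where $\gamma_k\in[0,1]$ is the largest number for which

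$$\beta_1\mu e\le Z_{k+1}u^{k+1}\le\beta_2\mu e.\tag{9}$$

After rescaling, the system (81)–(84) of [7] is the optimality system for $d^k$, and the test (85) there is the one in Step 2. We take the two steplengths in the order given in [7], with $\alpha_k$ not depending on (9); see Example 3.

As in [7], the results concern runs in which these steps can be carried out. The only properties of Step 4 that we use are (9) and that $u^{k+1}=\bar u^k$ whenever this satisfies (9).

The maximum in Step 3 increases neither $b$ nor $\|h\|$. Hence (8) with $\alpha=\alpha_k$ remains true with $\phi(w^{k+1};\rho_{k+1})$ on the left. Moreover,

$$G(s^k)+z^k\ge0\qquad(k\ge1).\tag{10}$$

### 3.2. Convergence of Algorithm 1

**Assumption 2.** The algorithm generates an infinite sequence, $\{s^k\}$ is bounded, and the eigenvalues of all $B_k$ lie in a compact subset of $(0,\infty)$.

By (9), the eigenvalues of all $M_k$ then lie in an interval $[\nu,\bar\nu]$ with $\nu>0$.

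**Lemma 1.** *Under Assumption 2, $\{z^k\}$ is bounded. If $\{\rho_k\}$ is bounded, then $\{z^k\}$ is componentwise bounded away from zero and $\sum_k\alpha_k\|d^k\|^2<\infty$.*

*Proof.* Let $N$ bound $|f(s^k)|$ and $\|G(s^k)\|$. Fix $K$, and put $R=\max\{1,\|z^0\|,\dots,\|z^K\|\}$ and $\underline b=-N-q\mu\ln R$. Then $b(w^k)\ge\underline b$ for $k\le K$. Since $\rho_k$ is nondecreasing, (8) shows that

$$E_k=\frac{b(w^k)-\underline b}{\rho_k}+\|h^k\|\quad\text{satisfies}\quad 0\le E_{k+1}\le E_k+\frac{\sigma_0\alpha_k\pi_k}{\rho_{k+1}}\le E_k\qquad(k<K).\tag{11}$$

Thus $\|z^k\|\le N+\|h^k\|\le N+E_0$ for $k\le K$. This gives $R\le\text{const}+(q\mu/\rho_0)\ln R$, so $R$ is bounded independently of $K$.

Now replace $R$ by its supremum, so that (11) holds for all $k$, and let $\{\rho_k\}$ be bounded. Summing (11) and using (7) gives $\sum\alpha_k\|d^k\|^2<\infty$. Also $b(w^k)\le\underline b+\rho_kE_0$ is bounded above. As $\{z^k\}$ is bounded, no component of $z^k$ can approach zero. ∎

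In particular, $h^k$, $r^k$ and $C_k$ are bounded. The quality of the auxiliary step is measured by

$$D_k:=\psi_k(0)-\psi_k(\hat d^k)=\rho_k\delta_k-\tfrac12(\hat d^k)^\top M_k\hat d^k.$$

**Definition 2.** The auxiliary steps are **admissible** if $D_k\ge0$ for all $k$ and, along every subsequence,

(P1) $\hat d^k\to0$ implies $C_kh^k\to0$;

(P2) $\rho_k\to\infty$, $h^k\ne0$ and $D_k/(\rho_k\|h^k\|)\to0$ together imply $C_kh^k\to0$ and $\sigma_{\min}(C_k)\to0$.

**Lemma 2.** *Under Assumption 2, exact minimizers of $\psi_k$ are admissible.*

*Proof.* Clearly $D_k\ge0$. Fix $t>0$ with $t\|C_k\|^2\le1$ and $2t\bar\nu\|h^k\|\le\rho_0$ for all $k$. If $h^k\neq0$, the vector $d=-tC_kh^k$ satisfies $\|h^k+C_k^\top d\|^2\le\|h^k\|^2-t\|C_kh^k\|^2$. Therefore

$$D_k\ge\psi_k(0)-\psi_k(d)\ge\Big(\frac{t\rho_k}{2\|h^k\|}-\frac{t^2\bar\nu}2\Big)\|C_kh^k\|^2\ge\frac{t\rho_k}4\,\frac{\|C_kh^k\|^2}{\|h^k\|}.\tag{12}$$

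Since $D_k/\rho_k\le\delta_k\le\|C_k^\top\hat d^k\|$, this proves (P1). Under the hypotheses of (P2), it gives $\|C_kh^k\|/\|h^k\|\to0$, which implies both conclusions. ∎

**Remark.** The inexact steps allowed in [7] are also admissible. They are required there to satisfy, among other conditions, $D_k\ge0$, (P1), and two inequalities for large $\rho_k$. The first is $D_k\ge\text{const}\cdot\rho_k\|C_kh^k\|^2$. The second is $D_k\ge\text{const}\cdot\rho_k\|h^k\|$, imposed when $C_k$ stays away from rank deficiency. These give the two conclusions of (P2), respectively.

Call a limit point $w^*$ **degenerate** if $C^*h^*=0$ and the columns of $C^*$ are linearly dependent.

**Theorem 1.** *Suppose that Assumption 2 holds and the auxiliary steps are admissible.*

*(A) Let $\{\rho_k\}$ be bounded and let $w^*$ be any limit point. If $\nabla H(s^*)$ has full column rank, then $w^*$ is a KKT point of (5). More precisely, the primal-dual iterates have a limit point $(w^*,u^*,v^*)$ with*

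$$h^*=0,\qquad Z^*u^*=\mu e,\qquad\nabla f^*+\nabla G^*u^*+\nabla H^*v^*=0.\tag{13}$$

*Otherwise $w^*$ is degenerate.*

*(B) Let $\{\rho_k\}$ be unbounded. Then the iterates at which $\rho_k$ is increased have a limit point, and every such limit point is degenerate.*

*Every degenerate limit point satisfies (4). If in addition $((G^*)_+,H^*)=0$, then the gradients of the components of $H$ and of the vanishing components of $G$ are linearly dependent at $s^*$.*

*Proof.* From $D_k\ge0$ we have

$$\tfrac\nu2\|\hat d^k\|^2\le\rho_k\delta_k,\qquad0\le\delta_k\le\|h^k\|.\tag{14}$$

(A) Let $\alpha\in(0,1]$ satisfy $\alpha\|d^k\|\le1-\xi$. Convexity of the norm gives $\|h^k+\alpha C_k^\top d^k\|\le\|h^k\|-\alpha\delta_k$. The second derivatives of $f$, $G$ and $H$ are bounded within distance one of $\{s^k\}$, and that of $\ln(1+t)$ is bounded for $t\ge\xi-1$. By Taylor's theorem, the left side of (8) is therefore at most

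$$\phi(w^k;\rho_{k+1})+\alpha\pi_k+L\alpha^2\|d^k\|^2,$$

with $L>0$ independent of $k$. By (7), condition (8) holds if also $\alpha\le\bar\alpha:=\min\{1,(1-\sigma_0)\nu/(2L)\}$. Thus

$$\alpha_k\|d^k\|^2\ge\min\{\bar\alpha\|d^k\|^2,\ (1-\xi)\|d^k\|\},$$

and Lemma 1 gives $d^k\to0$. It follows in turn that $\delta_k\to0$, that $\hat d^k\to0$ by (14), and that $C_kh^k\to0$ by (P1).

Pass to a subsequence with $w^k\to w^*$. Then $C^*h^*=0$ and $z^*>0$. If $\nabla H^*$ has dependent columns, so does $C^*$, and $w^*$ is degenerate. Otherwise $C^*$ has independent columns, so $h^*=0$. By (6), the multipliers $(\bar u^k,\bar v^k)$ then converge to a solution of $r^*+C^*(u^*,v^*)=0$, which proves (13).

Since $d^k\to0$ and $z^*=-G^*$, we also have $w^{k+1}\to w^*$. Hence $Z_{k+1}\bar u^k\to\mu e$, so $\gamma_k=1$ eventually and $(u^{k+1},v^{k+1})\to(u^*,v^*)$.

(B) The parameter is increased infinitely often, and $\{w^k\}$ is bounded. Take any subsequence of these iterations with $w^k\to w^*$. On it, Step 2 and the minimality of $d^k$ give

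$$D_k\le\rho_k\delta_k<Q_k(d)\qquad\text{for every }d\text{ with }C_k^\top d=C_k^\top\hat d^k.\tag{15}$$

Here $h^k\ne0$, since otherwise (14) gives $\hat d^k=0$, and (15) with $d=0$ gives $D_k<0$.

Suppose that $w^*$ is not degenerate. Then $h^*\ne0$ or $C^*$ has independent columns.

- If $h^*\ne0$, take $d=\hat d^k$ in (15). This gives $D_k<(r^k)^\top\hat d^k$, which is $O(\sqrt{\rho_k})$ by (14).
- If $C^*$ has independent columns, take $d=C_k(C_k^\top C_k)^{-1}C_k^\top\hat d^k$. Since $\delta_k\ge0$, we have $\|C_k^\top\hat d^k\|\le2\|h^k\|$. Thus $d=O(\|h^k\|)$, and (15) gives $D_k=O(\|h^k\|)$.

In both cases $D_k/(\rho_k\|h^k\|)\to0$. By (P2), $w^*$ is degenerate, a contradiction.

Finally, let $w^*$ be degenerate. The lower block of $C^*h^*=0$ is $Z^*(G^*+z^*)=0$. Together with $z^*\ge0$ and (10), this gives $G^*+z^*=(G^*)_+$, so the upper block is (4). If $((G^*)_+,H^*)=0$, then $z^*=-G^*$. A nonzero null vector of $C^*$ then vanishes in every component with $G_i^*<0$, which is the stated dependence. ∎

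## 4. The algorithm for MPEC and its convergence

**Algorithm 2** ([7]). Choose a starting point, $\mu_0,\varrho_0,\tau,\gamma>0$, $\kappa\in(0,1)$, a constant $\sigma$ and a tolerance $\epsilon\ge0$. For $j=0,1,\dots$ perform the following steps.

*Step 1.* Run Algorithm 1 from the current point, with $\mu=\mu_j$, $\theta=\tau\mu_j$ and initial penalty parameter $\varrho_j$. End it when an iteration produces a point satisfying one of the following tests.

(T1) Each of $\|h\|$, $\|Zu-\mu e\|$ and $\|\nabla f+\nabla G_\theta u+\nabla Hv\|$ is less than $\gamma\mu$.

(T2) $V(s)\ge\gamma\epsilon$ and $\|Ch\|<\epsilon$.

(T3) $V(s)<\epsilon$, and the Gram determinant of the gradients of all $H_i$ and of those $\tilde G_i$ with $|\tilde G_i|<\epsilon$ is less than $\epsilon$.

If the call ends by (T2) or (T3), stop. Otherwise denote the point by $(s^{j+1},z^{j+1},u^{j+1},v^{j+1})$ and set

$$\varrho_{j+1}=\max\{\rho,\ \|(u^{j+1},v^{j+1})\|+\sigma\},\tag{16}$$

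where $\rho$ is the last inner penalty parameter.

*Step 2.* If $\mu_j<\epsilon$, stop. Otherwise set $\mu_{j+1}=\kappa\mu_j$.

In [7], a stop by (T2) or (T3) also requires a small slack. That requirement plays no role below.

Split $u=(u^c,u^g,u^\lambda,u^\theta)$ according to the four blocks of $G_\theta$, and put

$$a=(u^c,\ \ u^g-\lambda\circ u^\theta,\ \ u^\lambda+g\circ u^\theta),\qquad t=1+\|(a,v)\|.$$

The product rule gives $\nabla G_\theta u=\nabla\tilde G\,a$. Since $u>0$, we have $u^c>0$ and

$$a_i\ge-\|u\|\,|\tilde G_{i'}|\qquad\text{for every index }i\text{ with a partner.}\tag{17}$$

**Lemma 3.** *At every point accepted by (T1) with $s$ in a given bounded set,*

$$V(s)=O(\mu),\qquad\nabla f+\nabla\tilde G\,a+\nabla H\,v=O(\mu),\qquad\min\{\tilde G_i,0\}^2\,|a_i|=O(\mu t)\ \text{ for all }i.\tag{18}$$

*The constants depend only on that set, the problem functions, $\mu_0$, $\gamma$ and $\tau$.*

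*Proof.* The first two estimates follow from (T1), $z>0$ and $\theta=\tau\mu$. Test (T1) also gives $z_iu_i=O(\mu)$ for all $i$. By (10), $z_i\ge-c_i$ for the components of $c$, which proves the third estimate for them.

Now let $-P_1$ and $-P_2$ be partners, in either order, with $P_1>0$. Number the constraints $-P_1\le0$, $-P_2\le0$ and $P_1P_2\le\theta$ as $1,2,3$. Then

$$a_1=u_1-P_2u_3,\qquad a_2=u_2-P_1u_3.$$

By (T1), $P_2\ge-\gamma\mu$ and $P_1P_2\le\theta+\gamma\mu$, so $P_1P_2=O(\mu)$. By (10), $z_1\ge P_1$, $z_2\ge P_2$ and $z_3\ge\theta-P_1P_2$. Hence $\theta\le P_1z_2+z_3$, and

$$\tau\mu\min\{u_2,u_3\}\le P_1z_2u_2+z_3u_3=O(\mu).$$

So one of $u_2$ and $u_3$ is $O(1)$. In either case $P_1u_3=u_2-a_2=O(t)$. Consequently

$$P_1^2|a_1|\le P_1z_1u_1+|P_1P_2|\,P_1u_3=O(\mu t).\qquad∎$$

Theorem 2 of [7] classifies a termination point as approximately stationary, without defining that term. The next theorem states the residuals.

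**Theorem 2.** *Let $0<\epsilon\le1$, and suppose that Algorithm 2 stops with $s$ in a given bounded set. Then one of the following holds, with constants independent of $\epsilon$.*

*(A) It stops in Step 1. Either (T3) holds, so that $s$ is approximately singular stationary, or $V(s)\ge\gamma\epsilon$ and (4) holds with residual $O(\sqrt\epsilon)$, so that $s$ is approximately infeasible stationary.*

*(B) It stops in Step 2. Then $s$ is approximately weakly stationary, in the sense that (18) holds with $\mu<\epsilon$. If the final penalty parameter lies below a given bound, then $s$ is also approximately strongly stationary: $t=O(1)$, and $a_i\ge-O(|\tilde G_{i'}|)$ for all indices with a partner.*

*Proof.* In (A), only a stop by (T2) needs an argument. Write $G=G_\theta$. By (10) and the lower block of $\|Ch\|<\epsilon$,

$$0\le G_i+z_i-(G_i)_+=\min\{z_i,\ G_i+z_i\}\le\sqrt{z_i(G_i+z_i)}<\sqrt\epsilon.$$

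Substituting this in the upper block gives the estimate for (4). Part (B) follows from Lemma 3, (16) and (17). ∎

**Theorem 3.** *Let Assumption 1 hold and let $\epsilon=0$.*

*(A) Suppose that some call of Algorithm 1 does not end, satisfies Assumption 2, and uses admissible steps. Then its iterates have a limit point that is singular stationary or infeasible stationary.*

*(B) Suppose that every call ends and $\{s^j\}$ is bounded. Then every limit point $s^*$ of $\{s^j\}$ is feasible, and the following hold.*

*(B1) If $\{\varrho_j\}$ is bounded, then $s^*$ is strongly stationary and B-stationary.*

*(B2) In any case, $s^*$ is weakly stationary or singular stationary. In particular, it is weakly stationary if the MPEC-LICQ holds at $s^*$.*

*Proof.* (A) A primal-dual limit point satisfying (13) would make (T1) hold after finitely many iterations. So Theorem 1 provides a degenerate limit point, which satisfies (4). If it is infeasible, it is infeasible stationary. If it is feasible, the last $\ell$ components of $G_\theta$ equal $-\theta<0$. The dependence in Theorem 1 then involves only $\tilde G$ and $H$, so the point is singular stationary.

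(B) Tests (T2) and (T3) cannot hold when $\epsilon=0$. Thus Lemma 3 applies at every outer iterate, with $\mu\to0$, and $s^*$ is feasible. Pass to a subsequence on which $s^j\to s^*$ and

$$(1,a^j,v^j)/t_j\to(a_0,a^*,v^*),\qquad a_0+\|(a^*,v^*)\|=1.$$

Dividing (18) by $t_j$ and taking limits gives

$$a_0\nabla f^*+\nabla\tilde G^*a^*+\nabla H^*v^*=0,\qquad a_i^*=0\ \text{ whenever }\tilde G_i^*<0.$$

Also $a_i^*\ge0$ for the components of $c$. If $a_0=0$, then $s^*$ is singular stationary. If $a_0>0$, division by $a_0$ gives (3). This proves (B2).

If $\{\varrho_j\}$ is bounded, then $\{(u^j,v^j)\}$ is bounded by (16). Hence $a_0>0$, and (17) gives $a_i^*\ge0$ whenever $\tilde G_{i'}^*=0$. So $s^*$ is strongly stationary, and Proposition 1 completes (B1). ∎

## 5. Three examples

In each example $n=m=p=1$ and $\ell=0$. Thus $s=(x,y)$, $G=c$ and $H=F$, and Assumption 1 holds trivially.

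**Example 1** (rank is needed at the limit in Theorem 1(A)). Let $f=y$, $c\equiv-1$ and $F=y^2$. Take $B_k=I$, $\rho_0=1$, $s^0=(0,1)$, $z^0=1$ and $u^0=\mu$.

For $0<y\le1$, the exact minimizer of $\psi_k$ is $(0,-y/2,0)$, and it equals $d^k$. Since $Q_k(d^k)=-y/2+y^2/8<0$, the penalty parameter stays at $1$. The full step changes $\phi$ by $-y/2-3y^2/4$, while $\pi_k=-y/2-y^2$, so it is accepted. Also $\bar u^k=\mu$.

Hence $y^k=2^{-k}$, and $\nabla H(s^k)\ne0$ for all $k$. At the limit both constraint gradients vanish and $\nabla f\neq0$, so the limit is not a KKT point.

**Example 2** (the singular case is needed in Theorem 3(B2)). Let $f=x$, $c=-x^3$ and $F=y$. This MPEC has no weakly stationary point, because $c$ is inactive for $x>0$ and $\nabla c=0$ at $x=0$. Start Algorithm 2 with $\epsilon=0$, $x^0\ge3\mu_0$, $y^0=0$, $z^0=(x^0)^3$ and $u^0=\mu_0/z^0$. Use exact auxiliary steps and $B_k=(N/\mu)I$, with $N\ge1$.

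Suppose that an iterate satisfies $y=0$, $z=x^3$, $x\ge3\mu$ and $uz\le\beta_2\mu/\kappa$. Then $h=0$ and $\hat d=0$, so $\rho$ is unchanged. The direction has $d_y=0$, $d_z=3d_x/x$ and

$$0\le-d_x=\frac{1-3\mu/x}{N/\mu+9uz/x^2}\le\frac{x-3\mu}{3N}.$$

Put $\vartheta=-d_x/x\le1/(3N)$. The new $x$ lies in $[3\mu,x]$, and the maximum in Step 3 restores $z=x^3$. By (6), the product of the new slack and $\bar u$ is $(1-\alpha\vartheta)^3(\mu+3uz\vartheta)$. This satisfies (9) if $N$ is large enough in terms of $\beta_1$, $\beta_2$ and $\kappa$.

The four conditions therefore persist, including when $\mu$ is reduced. By Theorem 1(A), each call ends by (T1). So $\{s^j\}$ is infinite and bounded, and none of its limit points is weakly stationary. By (B1), $\{\varrho_j\}$ is unbounded.

**Example 3** (the order of the steplengths matters). Suppose that $\alpha_k$ were instead the largest steplength for which both (8) and (9) can be met. Then Theorem 1(A) can fail with admissible inexact steps.

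Let $f=-(\beta_2+1)\mu x$, $c=x-y^2-1$ and $F=y+10$. For small $\eta>0$, consider

$$s=(\eta^2,\eta),\quad z=1,\quad u=\beta_2\mu,\quad \hat d=(-\tfrac32\eta,-1,-1),\quad B=\begin{pmatrix}1&-\frac32\eta\\-\frac32\eta&1\end{pmatrix}.$$

Equation (6) holds with $d=\hat d$ and $\bar u=(\beta_2+1)\mu$. Moreover $\delta>0.9$. For a large fixed $\rho$, the test in Step 2 holds and $D_k\ge\rho/2$, so these steps are admissible and $\rho$ never changes.

We have $-c(s+\alpha d_s)=1+\alpha(\alpha-\eta/2)$. For $\alpha>\eta/2$ the new slack exceeds $1$, and (9) fails for every dual steplength because $\bar u>u$. The choice $\alpha=\eta/2$ with dual steplength $0$ satisfies (9), and it satisfies (8) when $\eta$ is small. It reproduces the same configuration with $\eta/2$ in place of $\eta$.

The iterates thus converge to $s=(0,0)$, where $H=10$, although $\rho$ is constant and $\nabla H$ has full rank everywhere.
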